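# Stripes as Optimal States of Constrained Hebbian Learning with Two Equal Eyes and Short-Range Lateral Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hebbian models of ocular dominance conserve synaptic strength over each cortical cell, and often over each input cell as well. Linear analysis predicts a wavelength for the resulting columns, but not their shape. We determine the globally optimal states of the two-dimensional continuum model with both constraints, in the limit of short-range lateral excitation. We assume flat circular arbors of radius $R$, and isotropic, decreasing input correlations under which an isolated cell prefers to be monocular. The cortex is a square torus whose side avoids a countable set of resonant values.

For two equal eyes, the limiting optimal patterns are straight parallel stripes of width $2R(1-\sqrt{2w_{\rm init}/w_{\max}})$, where $w_{\rm init}$ is the mean weight and $w_{\max}>2w_{\rm init}$ is the upper limit. This holds exactly when the stripe period divides the side of the torus. Otherwise it holds locally, with arbitrarily small error, on large tori. If one eye has at most a quarter of the total strength, a definite part of its territory on a large torus breaks into islands. The proof reduces the Hebbian problem to a sharp isoperimetric inequality under a transport constraint. We do not show that learning from random weights reaches these optima.

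---

In the primary visual cortex of the macaque, the inputs from the two eyes occupy alternating bands of nearly constant width [10]. A theory of this arrangement must explain why cells become monocular, what fixes the width, and why the territories are bands.

The correlation-based model of Miller, Keller and Stryker [14] addresses the first two questions through its fastest-growing linear modes. Miller and MacKay [15] analyzed how constraints on total synaptic strength act on a single cell in such models. For a full layer, constrained over both input and output cells, they offered a heuristic: when lateral interactions favor broad columns, input constraints hold the period to one arbor diameter. They noted that this cannot distinguish patterns of similar wavelength, and that the predicted receptive and projective fields might not fit together.

Other work has approached the shape of the columns through simulation, expansion near an instability, or comparison of selected candidates. Von der Malsburg [13] suggested that the cost of borders decides between stripes and patches. Swindale [21] obtained stripes from local excitation and longer-range inhibition. Chklovskii and Koulakov [4] compared several periodic layouts by wire length, and Reichl et al. [18] used amplitude equations. Fumarola, Hein and Miller [8] studied symmetry breaking in the related constrained model of orientation selectivity. We know of no earlier proof that stripes are optimal among all patterns in the model of [14].

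Stripe optimality is difficult to prove in isotropic systems. Daneri and Runa [5] proved it for perimeter competing with a power-law repulsion near a critical coupling, and Reggiani [17] treats Ohta–Kawasaki and Yukawa energies. Our problem has no repulsive kernel: alternation is forced only by conservation and by the finite reach of an axon. Closer in spirit is the work of Peletier and Röger [16], in which perimeter plus a transport cost selects the thickness of a membrane. Inequalities between interface length and transport distance appear in [2, 20], with sharp constants in one dimension in [6].

In this paper we solve the doubly constrained Hebbian problem in the limit of short-range lateral excitation, under the assumptions of section 2.1. No symmetry or regularity is imposed on the competing weight patterns.

## 1 Simple Examples of Competing Patterns

The following informal picture motivates the results.

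Under a subtractive constraint, a cell does best by saturating a disc of inputs from one eye. Let this disc have radius $r$. It must fit inside the arbor, so its center lies within $d=R-r$ of the cell's retinotopic position. Lateral excitation then charges a price for each unit length of border between the eyes' territories. Without input constraints, one eye would take the whole cortex.

Input constraints require each eye's receptive fields to cover its retina evenly. Every point must therefore lie within $d$ of both territories. Consider three ways of dividing the cortex equally:

| Pattern | Largest possible size | Border length per unit area |
|---|---|---|
| Straight stripes | width $2d$ | at least $1/(2d)$ |
| Checkerboard | side $2d$ | at least $1/d$ |
| Equal discs in a background | radius $d$ | at least $1/d$ |

Stripes of width $2d$ can be realized by letting each stripe represent a strip of retina twice as wide as itself.

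Two other competitors are harder to dismiss. Very wide stripes can be sprinkled with tiny islands, which bring every point close to both eyes at almost no cost in length. Curved parallel bands, such as nested hairpins, use their borders as efficiently as straight ones. We will show that the islands cannot absorb enough synaptic strength, and that efficient curved bands cannot occupy an appreciable fraction of a large cortex.

## 2 Optimal States Under Input and Output Constraints

### 2.1 Formulation

The cortex and the two retinas are copies of $T=\mathbb R^2/L\mathbb Z^2$. The weight from position $\alpha$ in eye $i\in\{1,2\}$ to the cell at $x$ is $w^i(x,\alpha)$. It vanishes unless $\alpha-x$ lies in the arbor $A$, the closed disc of radius $R$. We take $L>10R$.

Weights lie in $[0,w_{\max}]$, and their mean over the arbor and the two eyes is $w_{\rm init}\in(0,w_{\max}/2)$. We choose units with $w_{\max}=1$ and put

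$$r=R\sqrt{2w_{\rm init}/w_{\max}},\qquad S=\pi r^2,\qquad d=R-r .$$

The eyes have shares $\theta_1=\theta\in(0,\frac12]$ and $\theta_2=1-\theta$ of the total strength. The output and input constraints are

$$\sum_i\int w^i(x,\alpha)\,d\alpha=S,\qquad \int w^i(x,\alpha)\,dx=\theta_iS. \tag{1}$$

Measurable weights satisfying all these conditions are *admissible*. We write $w_x$ for the receptive field of the cell at $x$. Its ocular dominance is $p(x)=S^{-1}\int w^1(x,\alpha)\,d\alpha$.

The correlation between two receptive fields is

$$\langle v,v'\rangle=\sum_{i,j}\iint C^{ij}(\alpha-\beta)\,v^i(\alpha)\,v'^j(\beta)\,d\alpha\,d\beta ,$$

with $C^{11}=C^{22}=C^{\rm s}$ and $C^{12}=C^{21}=C^{\rm o}$. The Hebbian objective is

$$H_\epsilon(w)=\iint I_\epsilon(x-y)\,\langle w_x,w_y\rangle\,dx\,dy,\qquad I_\epsilon(x)=\epsilon^{-2}I(x/\epsilon). \tag{2}$$

The lateral interaction $I$ is a bounded radial probability density, supported in the unit disc and bounded away from zero near the origin. We take $\epsilon<R$, so interacting receptive fields may be regarded as lying in the plane. The linear Hebbian rule of [14], with both constraints enforced by perpendicular subtraction as in [15], is projected gradient ascent on $H_\epsilon/2$.

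We make two assumptions throughout.

**(C1)** The form $\langle\cdot,\cdot\rangle$ is positive semidefinite. The functions $C^{\rm s}$ and $C^{\rm o}$ are nonnegative, radial and twice continuously differentiable. $C^{\rm s}$ is strictly decreasing with distance, and $C^{\rm o}$ is nonincreasing.

**(C2)** An isolated cell prefers to be monocular. That is, among receptive fields in the arbor with weights in $[0,1]$ and total strength $S$, every maximizer of $\langle v,v\rangle$ uses only one eye.

Given (C1), a sufficient condition for (C2) is $C^{\rm o}(0)<C^{\rm s}(4r)$ (Lemma 1). Gaussian correlations within each eye, with zero or weak Gaussian correlations of the same width between the eyes, are thus included.

**Definition 1** *A sequence of admissible $w_\epsilon$, with $\epsilon\to0$ and all other parameters fixed, is* near-optimal *if $H_\epsilon(w_\epsilon)\ge\sup H_\epsilon-o(\epsilon)$. A set $E\subset T$ is a* limit pattern *if the ocular dominances of some near-optimal sequence converge to $\mathbf 1_E$ in $L^1$.*

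Sequences of exact maximizers are near-optimal. Sets are identified up to measure zero and, where convenient, with their periodic extensions. We write $P(E)$ for the perimeter in $T$.

**Definition 2** *The size $L$ is* nonresonant *if $J_1(2\pi r|k|/L)\neq0$ for every nonzero $k\in\mathbb Z^2$, where $J_1$ is the Bessel function.*

This says that no Fourier coefficient of a disc of radius $r$ vanishes. For each $r$ it excludes only countably many $L$. For fixed $R$ and all but countably many $r$, every multiple of $4d$ is nonresonant.

**Definition 3** *A* stripe pattern of width $\ell$ *is an image of $\{x:\sin(\pi x_1/\ell)>0\}$ under a rigid motion. A set $E$ is* $\eta$-striped with width $\ell$ *if, for every $x\in T$ outside a set of area $\eta L^2$, some stripe pattern $\Sigma$ of width $\ell$ satisfies $|(E\triangle\Sigma)\cap B_{\ell/\eta}(x)|\le\eta\ell^2$.*

### 2.2 The outcome for two equal eyes

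**Conclusion 1** *For equal eyes and a nonresonant cortex, in the limit of short-range excitation, the optimal columns are straight stripes: exactly when their period fits the cortex, and locally when the cortex is large. Their width is the arbor diameter minus the receptive field diameter.*

**Theorem 1** *Assume (C1) and (C2). Let $\theta=\frac12$, let $L$ be nonresonant, and put $\ell=2(R-r)$. Let $E$ be any limit pattern.*

*(a) If $L$ is an integer multiple of $2\ell$, then $E$ is a stripe pattern of width $\ell$.*

*(b) For each $\eta>0$ there is a number $N$, depending only on $\eta$, such that $E$ is $\eta$-striped with width $\ell$ whenever $L\ge N\ell$.*

The next two subsections give the two halves of the argument. All proofs are in Appendix A.

### 2.3 From synaptic weights to territories

Write $E_1=E$ and $E_2=T\setminus E$.

**Definition 4** *A set $E$ is* $\varrho$-balanced *if, for $i=1,2$, there is a measure on $\{(x,z)\in T\times T:|x-z|\le\varrho\}$ with marginals $\mathbf 1_{E_i}dx$ and $\theta_i\,dz$.*

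Each eye's territory can then be spread evenly over its retina without moving any point farther than $\varrho$. With $U^\varrho=U+\bar B_\varrho$, it follows that for open or closed $U$,

$$\theta_i|U|\le|E_i\cap U^\varrho|,\qquad |E_i\cap U|\le\theta_i|U^\varrho| . \tag{3}$$

For comparison patterns we use *tiled maps*. A tiled map consists of a partition of $T$ into finitely many rectangles, a union $E'$ of some of them, and a map $\phi(x)=x+u(x)$. We require that $u$ be affine on each rectangle, that $|u|<d$ almost everywhere, and that $\phi$ carry $\mathbf 1_{E'_i}dx$ to $\theta_i\,dz$.

**Theorem 2** *Assume (C1) and (C2). Every near-optimal sequence has a subsequence that converges to a limit pattern. Every limit pattern $E$ has the following properties.*

*(a) Along the corresponding sequence, the $L^1$ distance from $w_x$ to a saturated monocular disc of radius $r$ tends to zero on average over $x$.*

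*(b) $E$ is $R$-balanced. If $L$ is nonresonant, it is $d$-balanced.*

*(c) $P(E)\le P(E')$ for every tiled map.*

Cells close to a border may be binocular, and the price of the border depends on $I$, $C^{\rm s}$ and $C^{\rm o}$. This price is the same in all directions, and it cancels in (c).

### 2.4 The shortest border compatible with the constraints

**Theorem 3** *Let $0<\varrho\le L/10$, and let $E$ be a $\varrho$-balanced set of finite perimeter.*

*(a) If $\theta=\frac12$, then*

$$P(E)\ge \frac{L^2}{2\varrho},$$

*with equality if and only if $E$ is a stripe pattern of width $2\varrho$.*

*(b) For each $\eta>0$ there is $\delta>0$, depending only on $\eta$, with the following property. If $\theta\ge\frac12-\delta$ and $2\varrho P(E)\le(1+\delta)L^2$, then $E$ is $\eta$-striped with width $2\varrho$.*

The reason is that a gently curved border serves an area of at most $2\varrho$ per unit length. What bending gains on one side, it loses on the other. Sharper features can be erased, and by Eq. 3 they served at most twice their own area. The length saved by erasing them pays for this.

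### 2.5 Comparison with the arbor diameter rule

**Conclusion 2** *In the setting of Theorem 1, the period of the optimal pattern is*

$$2\ell=2\left(1-\sqrt{2w_{\rm init}/w_{\max}}\right)\times(\text{arbor diameter}). \tag{4}$$

*It does not depend on the shapes of the correlation functions or of the lateral interaction.*

The period equals one arbor diameter precisely when $w_{\max}=8w_{\rm init}$. This happens to be the ratio used for most of the single-cell simulations in [15]. As the ratio runs from $2$ to infinity, the period runs from zero to two arbor diameters. The heuristic of [15] rests on early growth, which is insensitive to $w_{\max}$. So the wavelength it predicts is in general different from the one the objective prefers.

The coarse retinotopy is also determined. In Theorem 1(a), a retinal position less than $\ell$ from the midline of a stripe is farther than $d$ from every other stripe of the same eye. Each stripe therefore holds all the receptive field centers of its eye from a retinal strip of width $2\ell$. This is the interleaving of two compressed maps described by Hubel and Wiesel [10].

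## 3 Unequal Eyes and Elongated Arbors

**Conclusion 3** *In the same limit, on a large nonresonant cortex, stripes persist approximately under a small imbalance between the eyes. A large imbalance produces islands of the weaker eye.*

**Theorem 4** *Assume (C1) and (C2), and let $E$ be a limit pattern.*

*(a) For each $\eta>0$ there is $\delta>0$, depending only on $\eta$, such that the following holds when $\theta\ge\frac12-\delta$ and $L\ge R/\delta$. If $L$ is nonresonant, $E$ is $\eta$-striped with width $2d$. If $r\le\delta R$, then $E$ is $\eta$-striped with width $2R$, whether or not $L$ is resonant.*

*(b) Let $\theta\le\frac14$ and let $L$ be nonresonant. Let $F_n$ be any smooth sets with $|F_n\triangle E|\to0$ and $P(F_n)\to P(E)$. For each $M>0$, the components of $F_n$ with perimeter greater than $Md$ have total area at most*

$$\frac{2\sqrt{2\theta}}{1+\sqrt\theta}\left(1+\frac\pi M\right)\left(1+\frac{3d}L\right)|E|+o(1).$$

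Such approximations always exist, and if $E$ is smooth one may take $F_n=E$. The first factor in (b) is less than $0.95$ and tends to zero with $\theta$. For large $M$ and $L$, a definite fraction of the weaker eye's territory thus lies in pieces of bounded size. As $\theta\to0$, nearly all of it does.

Anisotropy has long been proposed as a way to orient the stripes [21]. In the present model the arbor alone can do so.

**Theorem 5** *Replace the arbor by a convex body $A=-A\subset\bar B_R$, keeping total strength $S=\pi r^2$. Suppose that $A_r=\{z:B_r(z)\subset A\}$ has nonempty interior, and that its only points farthest from the origin are $(\pm d,0)$; this redefines $d$. Assume (C1), (C2) and $\theta=\frac12$, and let $L$ be a nonresonant multiple of $4d$. Then every limit pattern consists of stripes of width $2d$ running perpendicular to the $x_1$ axis.*

## 4 Discussion

In the regime studied here the roles of the model's ingredients can be separated. The output constraint and the upper weight limit set the size of a receptive field. The input constraint forces the eyes to alternate. Lateral excitation makes the borders as short as possible, and for equal eyes this makes them straight. Lateral inhibition is not needed, and the receptive and projective fields do fit together into a single state.

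The results have three limitations. First, they concern the top of the objective. Learning increases $H_\epsilon$, but from random weights it may stop at a lower state with defects or a different width. Second, $\epsilon$ tends to zero with $L$ fixed, and we give no rate. Nonresonance is used to deduce even coverage by receptive field centers from even coverage by receptive fields, and we do not know whether Theorem 1 holds at resonant sizes. Third, tapered arbors and lateral inhibition are not covered, and we have not located the transition between the two cases of Theorem 4.

## A Proofs

### A.1 The geometric inequality

Call $F$ a *$\lambda$-minimizer* if no change of $F$ to a set $F'$, made inside a disc of radius less than $\frac12$, lowers the perimeter by more than $\lambda|F\triangle F'|$. For $\lambda\le2$ we use the following standard facts in the plane [12, 21.8, 21.13, 21.14, 28.1].

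- The boundary of a $\lambda$-minimizer is a closed, embedded, one-dimensional $C^1$ submanifold. By the first variation it is $C^{1,1}$, with curvature $|\kappa|\le\lambda$.
- The $\lambda$-minimizers form a compact set in $L^1_{\rm loc}$. Convergence in this set implies local Hausdorff convergence of the boundaries.

The first step below combines the regularization of Chan and Esedoḡlu [3] with the tube calculation of Hotelling [9].

**Proof of Theorem 3.** Rescale so that $\varrho=1$.

*Step 1: the inequality.* For $1\le\lambda\le2$, let $F\subset T$ minimize $P(F)+\lambda|F\triangle E|$. Then $F$ is a $\lambda$-minimizer, and

$$P(F)\le P(E)-\lambda|F\triangle E| .$$

Let $\nu$ be the unit normal to $\partial F$. Let $m(y)$ count the pairs $(a,t)\in\partial F\times[-1,1]$ with $y=a+t\nu(a)$. The area formula gives

$$\int_T m=\int_{\partial F}\int_{-1}^1|1+t\kappa|\,dt\,ds\le(\lambda+\lambda^{-1})P(F).$$

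The function $m$ vanishes exactly on $U=\{y:\operatorname{dist}(y,\partial F)>1\}$. A closed unit disc centered in $U$ lies wholly inside or wholly outside $F$. So Eq. 3 gives $\theta_2|U\cap F|\le|F\setminus E|$ and $\theta_1|U\setminus F|\le|E\setminus F|$, whence

$$\theta|U|\le|F\triangle E| . \tag{5}$$

Since $\int m\ge L^2-|U|+|\{m\ge2\}|$, we obtain

$$L^2+|\{m\ge2\}|+\left(\lambda^2+1-\theta^{-1}\right)|F\triangle E|\le(\lambda+\lambda^{-1})P(E). \tag{6}$$

For $\theta=\frac12$ and $\lambda=1$, this is the inequality in (a).

*Step 2: limits of nearly optimal sets.* Suppose (b) fails for some $\eta$. Take counterexamples $E_n$, on tori of sides $L_n\ge10$, with $\delta_n\downarrow0$. Apply Step 1 with $\lambda_n=1+\sqrt{\delta_n}$. Then

$$\lambda_n+\lambda_n^{-1}=2+O(\delta_n),\qquad \lambda_n^2+1-\theta_n^{-1}=2\sqrt{\delta_n}+O(\delta_n),$$

where $\theta_n$ here denotes the weaker eye's share in the $n$th example. By Eqs. 5 and 6, the set $Y_n=(F_n\triangle E_n)\cup\{m_n\ne1\}$ has area $o(L_n^2)$. If $k_n\to\infty$ slowly enough, Markov's inequality shows that

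$$X_n=\{x:|Y_n\cap B_{k_n}(x)|\le1/k_n\}$$

fills a fraction of the torus that tends to one.

Let $\mu_n$ be the law of the periodic set $F_n-x$, with $x$ uniform on the torus. These are probability measures on the compact space of $2$-minimizers. A subsequence converges to a translation-invariant measure $\mu$. Every $F$ in the support of $\mu$ is a limit of sets $F_n-x_n$ with $x_n\in X_n$, since each neighborhood of $F$ has $\mu_n$-measure bounded below for large $n$.

Fix such an $F$, and put $\Gamma=\partial F$ and $\rho=\operatorname{dist}(\cdot,\Gamma)$. Since $F$ is a $\lambda$-minimizer for every $\lambda>1$, we have $|\kappa|\le1$. Also $\rho\le1$ everywhere, for otherwise the translated $m_n$ would vanish on a fixed open set.

The map $(a,t)\mapsto a+t\nu(a)$ is injective on $\Gamma\times(-1,1)$. To see this, suppose two distinct points $a,a'$ give the same image $y$. Along an arclength parametrization $\gamma$ near either point,

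$$\tfrac12\left(|\gamma-y|^2\right)''\ge1-|\gamma-y|>0 .$$

So both are strict local minima of the distance from $y$. By Hausdorff convergence, two local minima with values below $1$ persist on $\partial F_n-x_n$, for all points in a fixed neighborhood of $y$. There the translated $m_n$ is at least $2$, contradicting $x_n\in X_n$.

Injectivity has two consequences. A point with $\rho<1$ has a unique nearest point on $\Gamma$, which varies continuously. Also,

$$\rho(a+t\nu(a))=|t|\qquad(a\in\Gamma,\ |t|\le1). \tag{7}$$

*Step 3: points at distance one.* For $\rho(z)=1$, let $N_z$ be the nonempty closed set of unit vectors $k$ with $z+k\in\Gamma$. We claim that every arc complementary to $N_z$ has length exactly $\pi$.

Let $t_j\downarrow0$, let $e_j\to e$ be unit vectors, and let $z+b_j$ be a nearest point of $\Gamma$ to $z+t_je_j$. For $k\in N_z$ we have $|b_j-t_je_j|\le|k-t_je_j|$ and $|b_j|\ge1$. Hence $e_j\cdot b_j\ge e_j\cdot k$. Every limit of the $b_j$ therefore maximizes $e\cdot k$ over $k\in N_z$.

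If a complementary arc is longer than $\pi$, take $e_j=e$ to be its midpoint. Then $e\cdot b_j<0$ for large $j$, so $\rho(z+t_je)>1$. This is impossible.

Suppose instead that an arc is shorter than $\pi$, with ends $k$ and $k'$. Fix a small $t$ and let $e$ traverse the closed arc. Then $\rho(z+te)<1$ throughout, and the nearest point is always close to $z+k$ or to $z+k'$. It begins at the first and ends at the second. This contradicts continuity and proves the claim.

Thus $N_z$ is an antipodal pair, a closed half circle, or the whole circle. In the last two cases call $z$ a *focus*.

*Step 4: there are at most two foci.* Put a focus at the origin, and let $W\subset N_0$ be an open half circle. We show by induction that $(2j+1)W\subset\Gamma$ for all $j\ge0$.

Assume this for $j$, take $e\in W$, and put $y=(2j+2)e$. By Eq. 7, $\rho(y)=1$ and $-e\in N_y$. Near $(2j+1)e$ the curve $\Gamma$ coincides with the arc $(2j+1)W$, which touches the unit circle about $y$ at only one point. So $-e$ is isolated in $N_y$. Step 3 gives $N_y=\{e,-e\}$, and hence $(2j+3)e\in\Gamma$.

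Each focus therefore has an open half plane in which $\rho$ is the distance from the radial coordinate to the odd integers. The half planes of two different foci are disjoint, since on an open set $\nabla\rho$ cannot be radial about two different centers. The plane does not contain three disjoint open half planes.

*Step 5: straightness.* Consider the events that a given closed unit lattice square contains a focus. They are closed in the support of $\mu$, and they have equal probability by translation invariance. No $F$ belongs to more than eight of them. They all therefore have probability zero.

So $\mu$-almost every $F$ has no focus. For such $F$, Step 3 shows that the normal line through $a\in\Gamma$ meets $\Gamma$ perpendicularly at every point $a+2j\nu(a)$, $j\in\mathbb Z$. For any $y$ on this line, all nearest points of $y$ lie on the line and have it as their normal. Two distinct normal lines consequently cannot meet. All normals are parallel, and $F$ is a stripe pattern of width $2$.

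The sets that differ from some such pattern by area less than $\eta$ in $B_{2/\eta}$ form an open set of full $\mu$-measure. Its $\mu_n$-measure thus tends to one. For $x\in X_n$, replacing $F_n$ by $E_n$ changes an area of at most $1/k_n$ in $B_{k_n}(x)$. So $E_n$ is $\eta$-striped for large $n$. This contradiction proves (b).

If equality holds in (a), apply Steps 2–5 with $E_n=E$. Then $F_n\to E$, so $\mu$ is the law of a random translate of $E$, and $E$ is a stripe pattern. The converse is immediate. •

### A.2 Single cells and the price of a border

Let $V(p,z)$ be the receptive field made of two saturated discs centered at $z$, of area $pS$ in eye 1 and $(1-p)S$ in eye 2. Put

$$q=\langle V(1,0),V(1,0)\rangle,\qquad f(p,p')=q-\langle V(p,0),V(p',0)\rangle .$$

The function $f$ is symmetric and Lipschitz. Below, $c$ denotes positive constants that may change from line to line.

We use the Riesz rearrangement inequality together with the bathtub principle [11, Theorems 1.14, 3.7, 3.9]. They give the following statement. For a radial nonincreasing kernel $C$, among functions $0\le v,v'\le1$ with prescribed integrals, $\iint C(\alpha-\beta)v(\alpha)v'(\beta)$ is maximized by indicators of concentric discs. If $C$ is strictly decreasing and $v=v'$, only indicators of discs attain the maximum.

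**Lemma 1** *(i) Receptive fields with ocular dominances $p,p'$ satisfy $q-\langle v,v'\rangle\ge f(p,p')$.*

*(ii) For a cell at the origin, the maximum of $\langle v,v\rangle$ is $q$. It is attained exactly at $V(j,z)$ with $j\in\{0,1\}$ and $|z|\le d$.*

*(iii) The function $f$ is positive except at $(0,0)$ and $(1,1)$, where it vanishes.*

*(iv) Given (C1), the condition $C^{\rm o}(0)<C^{\rm s}(4r)$ implies (C2).*

**Proof.** Part (i) is rearrangement applied to each of the four terms. Part (ii) follows from (C2) and the equality case.

For (iii), let $v=V(p,0)$ and $v'=V(p',0)$, and let $\bar v$ be their average. Positive semidefiniteness gives $\langle\bar v,\bar v\rangle\ge\langle v,v'\rangle$. If $f(p,p')\le0$, then $\bar v$ is a maximizer. It is then monocular, so $p=p'\in\{0,1\}$.

For (iv), place discs of areas $pS$ and $(1-p)S$ side by side, touching. Their union has diameter at most $4r$. Comparing it with a single disc under the kernel $C^{\rm s}$ gives

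$$f(p,p)\ge2p(1-p)S^2\left[C^{\rm s}(4r)-C^{\rm o}(0)\right].$$

Now apply (i), whose proof did not use (C2). •

Define

$$D_\epsilon(w)=\frac{qL^2-H_\epsilon(w)}{\epsilon},\qquad G_\epsilon(p;\Omega)=\frac1\epsilon\int_\Omega\int_\Omega I_\epsilon(x-y)f(p(x),p(y))\,dx\,dy .$$

By Lemma 1(i), $D_\epsilon(w)\ge G_\epsilon(p;T)$. Let $Q=(-\frac12,\frac12)^2$ and $\chi=\mathbf 1_{\{x_1>0\}}$. The price per unit length of border is

$$\tau=\inf\left\{\liminf_n G_{\epsilon_n}(p_n;Q):\ \epsilon_n\to0,\ 0\le p_n\le 1,\ p_n\to\chi\text{ in }L^1(Q)\right\}.$$

The next lemma adapts the standard theory of nonlocal surface tension [1], using the blow-up method of [7].

**Lemma 2** *(i) $0<\tau<\infty$.*

*(ii) If $G_\epsilon(p_\epsilon;T)$ is bounded as $\epsilon\to0$, a subsequence of $p_\epsilon$ converges in $L^1$ to the indicator of a set $E$. Along any such subsequence, $\liminf G_\epsilon(p_\epsilon;T)\ge\tau P(E)$.*

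*(iii) For each $\delta>0$ there are $M\ge1$ and a profile $p_*:\mathbb R^2\to[0,1]$, periodic in $x_2$ with period $M$ and equal to $\chi$ for $|x_1|\ge M$, such that*

$$\int_{0<x_2<M}(p_*-\chi)\,dx=0,\qquad \int_{0<x_2<M}\int_{\mathbb R^2}I(x-y)f(p_*(x),p_*(y))\,dy\,dx\le(\tau+\delta)M .$$

**Proof.** Let $g=\mathbf 1_{\{p>1/2\}}$. By Lemma 1(iii) and compactness, $|g(x)-g(y)|\le cf(p(x),p(y))$. Choose a smooth radial probability density $\omega$ with $\omega+|\nabla\omega|\le cI$, and scale it like $I$. Then

$$\|\omega_\epsilon*g-g\|_1\le c\,\epsilon\,G_\epsilon(p;T),\qquad \|\nabla(\omega_\epsilon*g)\|_1\le c\,G_\epsilon(p;T).$$

Compactness in $BV$ gives a subsequence with $g_\epsilon\to\mathbf 1_E$ and $P(E)<\infty$. The function $p\mapsto\min_{p'}f(p,p')$ is continuous and positive on $(0,1)$, and its integral along $p_\epsilon$ is $O(\epsilon)$. Hence $p_\epsilon-g_\epsilon\to0$ in $L^1$.

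The same gradient estimate holds on $\frac12Q$ with $G_\epsilon(p;Q)$ on the right. Lower semicontinuity of total variation then gives $\tau>0$. Taking $p_n=\chi$ gives $\tau<\infty$.

For the lower bound in (ii), pass to a subsequence that attains the lower limit. We may assume that the measures with densities $\epsilon^{-1}\int I_\epsilon(x-y)f(p_\epsilon(x),p_\epsilon(y))\,dy$ converge weakly to a measure $\sigma$. At a point of the reduced boundary of $E$, let $Q_t$ be the closed square of side $t$ centered there and aligned with the normal. Then

$$\sigma(Q_t)\ge\limsup_\epsilon G_\epsilon(p_\epsilon;Q_t).$$

Rotating and rescaling $Q_t$ to $Q$ turns $t^{-1}G_\epsilon$ into $G_{\epsilon/t}$. The rescaled indicators of $E$ converge to $\chi$ as $t\to0$. A diagonal choice of $\epsilon\ll t$ therefore gives $\liminf_{t\to0}\sigma(Q_t)/t\ge\tau$. The length of reduced boundary in $Q_t$ is $t+o(t)$. The Besicovitch–Morse covering theorem now yields $\sigma(T)\ge\tau P(E)$.

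For (iii), take $\delta<1$ and $p_n\to\chi$ with $G_{\epsilon_n}(p_n;Q)\le\tau+\delta$. For $t\in(1-\delta,1-\delta/2)$, use $p_n$ on $tQ$ and on its integer translates along the $x_2$ axis, and use $\chi$ elsewhere. Pairs inside $tQ$ cost at most $\tau+\delta$ per period. Since $f$ is Lipschitz, the other pairs cost at most

$$c(\delta+\epsilon_n)+\frac c{\epsilon_n}\int_{\{x\in tQ:\ \operatorname{dist}(x,\partial(tQ))\le\epsilon_n\}}|p_n-\chi| .$$

The average of the last term over $t$ is at most $c\delta^{-1}\|p_n-\chi\|_1$, which tends to zero. Fix a large $n$ and a suitable $t$, and dilate by $M=1/\epsilon_n$. A shift in $x_1$ by at most $M/2$ makes the integral of $p_*-\chi$ vanish. Finally, rename $\delta$. •

### A.3 Construction of admissible weights

Inserting a border profile disturbs the input constraints at order $\epsilon$, which is the order of the quantity being optimized. We must remove the disturbance at cost $o(\epsilon)$. Most of it is removed by deforming the rims of receptive fields, and the remainder by the following lemma.

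**Lemma 3** *Suppose $w$ satisfies the arbor condition, the weight limits and the output constraints. Let $h^i(\alpha)=\int w^i(x,\alpha)\,dx-\theta_iS$. Then some admissible state lies within $c\|h\|_1$ of $w$ in $L^1$, where $c$ depends only on $A$, $r$, $\theta$ and $L$.*

**Proof.** First correct each input cell. If $h^i(\alpha)>0$, scale down $w^i(\cdot,\alpha)$ until its integral is $\theta_iS$. If $h^i(\alpha)<0$, scale down $1-w^i(\cdot,\alpha)$ on the arbor instead. Since $0<\theta_iS<|A|$, each weight changes by at most $c|h^i(\alpha)|$. Call the result $\tilde w$. Its error $e(x)$ in the output constraint has mean zero, and $\|e\|_\infty\le c\|h\|_1$.

Let $a=\mathbf 1_A/|A|$. Its Fourier multipliers at nonzero frequencies are bounded in modulus by a number less than one. So

$$b-a*a*b=-e/(2|A|)$$

has a solution with $\|b\|_2\le c\|e\|_2$. The equation itself then gives $\|b\|_\infty\le c\|e\|_\infty$.

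On the arbors, set $\zeta^i(x,\alpha)=b(x)-(a*b)(\alpha)$ for both eyes. This has zero input totals and output total $-e$, so $\tilde w+\zeta$ satisfies Eq. 1.

The uniform weights $\bar w^i=\theta_iS/|A|$ also satisfy Eq. 1, and lie strictly between the limits. Thus $(1-t)(\tilde w+\zeta)+t\bar w$ is admissible for $t=\min(1,c\|\zeta\|_\infty)$ with $c$ large enough. It lies within the required distance of $w$. •

**Lemma 4** *For every tiled map $(E',\phi)$, $\ \limsup_{\epsilon\to0}\inf D_\epsilon\le\tau P(E')$, where the infimum is over admissible weights.*

**Proof.** It suffices to prove the bound along a subsequence of any given sequence $\epsilon\to0$. Fix $\delta$, a profile from Lemma 2(iii), and a number $K\ge M$. Constants written $c$ are independent of $\delta$ and $K$. Those implicit in $O(\cdot)$ need not be.

*Step 1: borders.* Insert the profile, scaled by $\epsilon$, along each segment of $\partial E'$, stopping a distance $O(\epsilon)$ short of the corners. The resulting function $p_\epsilon$ satisfies

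$$G_\epsilon(p_\epsilon;T)\le(\tau+\delta)P(E')+O(\epsilon),\qquad \int(p_\epsilon-\mathbf 1_{E'})=O(\epsilon^2). \tag{8}$$

Let $u_\epsilon=\omega_{K\epsilon}*u$, and let $Z$ be the $K\epsilon$-neighborhood of the edges of the rectangles. Then $|u_\epsilon|\le d$, and for small $\epsilon$ we have $|Z|\le cK\epsilon$. Outside $Z$, $u_\epsilon=u$ and $p_\epsilon=\mathbf 1_{E'}$. Since $|\nabla u_\epsilon|\le c/(K\epsilon)$,

$$\int|\nabla u_\epsilon|^2\le c+\frac{c}{K\epsilon}.$$

Set $w'_x=V(p_\epsilon(x),\,x+u_\epsilon(x))$. These weights meet every requirement except the input constraints. The correlation $\langle V(p,z),V(p',z')\rangle$ is an even function of $z-z'$, with second derivatives uniformly bounded on the relevant range. It is therefore at least $q-f(p,p')-c|z-z'|^2$. Hence

$$D_\epsilon(w')\le G_\epsilon(p_\epsilon;T)+c\,\epsilon\int\left(1+|\nabla u_\epsilon|^2\right)\le(\tau+\delta)P(E')+\frac cK+O(\epsilon). \tag{9}$$

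The weights $V(\mathbf 1_{E'}(x),\phi(x))$ satisfy the input constraints exactly. So the input error $h^i_\epsilon$ of $w'$ is an integral, over $x\in Z$, of differences of indicators of discs of radius at most $r$. It follows that $h^i_\epsilon/\epsilon$ is bounded in $BV$. Along a subsequence it converges in $L^1$ to a function $h^i$. By Eq. 8, $h^i$ has mean zero.

*Step 2: rims.* Let $s$ be the uniform probability measure on the circle of radius $r$. Its Fourier multipliers at nonzero frequencies have modulus less than one. So there are real trigonometric polynomials $g^i$ with

$$\|2\pi\theta_i(g^i-s*s*g^i)+h^i\|_1\le\delta .$$

For unit vectors $e$, put $\psi^i(z,e)=g^i(z+re)-(s*g^i)(z)$. This has mean zero in $e$. The deformed disc

$$\{z+te:\ t\ge0,\ |e|=1,\ t^2<r^2+2\epsilon\psi^i(z,e)\}$$

therefore has area exactly $S$. Let $\xi^i_z$ be its indicator minus that of $B_r(z)$. Polar coordinates $z=\alpha-te$ give, uniformly in $\alpha$,

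$$\int\xi^i_z(\alpha)\,dz=\epsilon\int\psi^i(\alpha-re,e)\,de+O(\epsilon^2)=2\pi\epsilon\,(g^i-s*s*g^i)(\alpha)+O(\epsilon^2).$$

For each $x\in E'_i\setminus Z$, add $\xi^i_{\phi(x)}$ to the weights from eye $i$, provided the deformed disc fits in the arbor. Call the result $w''$. The omitted cells have area $o(1)$, because $|u|<d$ almost everywhere. Each $\xi^i_z$ has $L^1$ norm $O(\epsilon)$, and $\phi$ carries $\mathbf 1_{E'_i}dx$ to $\theta_i\,dz$. So the input error of $w''$ has $L^1$ norm at most $2\delta\epsilon+o(\epsilon)$.

We claim that $H_\epsilon(w'')-H_\epsilon(w')=O(\epsilon^2)$. Write $\Delta_x=w''_x-w'_x$. The terms $\langle\Delta_x,\Delta_y\rangle$ are $O(\epsilon^2)$. The terms $\langle\Delta_x,w'_y\rangle$ with $y\in Z$ are $O(\epsilon)$, and $|Z|=O(\epsilon)$.

In the remaining terms, $x$ and $y$ lie in the same rectangle and $|\phi(x)-\phi(y)|=O(\epsilon)$. The function $C^{\rm s}*\mathbf 1_{B_r(\phi(y))}$ is locally Lipschitz and radial about $\phi(y)$. It is thus constant to within $O(\epsilon)$ on the support of $\Delta_x$. Since $\Delta_x$ has integral zero and $L^1$ norm $O(\epsilon)$, these terms too are $O(\epsilon^2)$.

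*Step 3: the remainder.* Apply Lemma 3 to $w''$. On bounded weights, $H_\epsilon$ is Lipschitz in $L^1$, uniformly in $\epsilon$. With Eq. 9, we obtain admissible weights satisfying

$$D_\epsilon\le(\tau+\delta)P(E')+c/K+c\,\delta+o(1).$$

Let $K\to\infty$ and then $\delta\to0$. •

**The stripe map.** Divide $T$ into $n=\lceil(1-\theta)L/(2d)\rceil$ periods along the $x_1$ axis. Give eye $i$ a stripe of width $\theta_iL/n$ in each period. Let $\phi$ stretch each stripe about its midline by the factor $1/\theta_i$. The images of each eye's stripes tile $T$, and almost everywhere the displacement is less than $(1-\theta)L/(2n)\le d$. This is a tiled map, with

$$P(E')=2nL\le\left(\frac{1-\theta}d+\frac2L\right)L^2 . \tag{10}$$

### A.4 The optimal patterns

**Proof of Theorem 2.** By Lemma 4 and the stripe map, $D_\epsilon(w_\epsilon)$ is bounded along a near-optimal sequence. Lemma 2 supplies a convergent subsequence. For any limit pattern and any tiled map,

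$$\tau P(E)\le\liminf D_\epsilon(w_\epsilon)\le\tau P(E').$$

Since $\tau>0$, this proves (c).

Positive semidefiniteness gives $2\langle w_x,w_y\rangle\le\langle w_x,w_x\rangle+\langle w_y,w_y\rangle$. Hence

$$\int\left(q-\langle w_x,w_x\rangle\right)dx\le\epsilon D_\epsilon(w_\epsilon)\to0,$$

and the integrand is nonnegative. The receptive fields of one cell form a weak-* compact set, on which $\langle v,v\rangle$ is continuous. For functions with values in $[0,1]$, weak-* convergence to an indicator implies $L^1$ convergence. By Lemma 1(ii), we can therefore choose measurable $j_\epsilon(x)\in\{0,1\}$ and $z_\epsilon(x)$, with $|z_\epsilon(x)-x|\le d$, such that

$$\int\|w_x-V(j_\epsilon(x),z_\epsilon(x))\|_1\,dx\to0 . \tag{11}$$

This proves (a), and shows that $j_\epsilon\to\mathbf 1_E$ in $L^1$.

Weak limits of the measures $S^{-1}w^i_\epsilon\,dx\,d\alpha$ show that $E$ is $R$-balanced.

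For the sharper statement, push $j_\epsilon\,dx$ and $(1-j_\epsilon)\,dx$ forward by $x\mapsto(x,z_\epsilon(x))$, and take weak limits $\pi^1$ and $\pi^2$. These are supported on $|x-z|\le d$, and $\pi^i$ has first marginal $\mathbf 1_{E_i}dx$. By Eqs. 1 and 11, its second marginal $n^i$ satisfies $n^i*\mathbf 1_{B_r}=\theta_iS$. If $L$ is nonresonant, no Fourier coefficient of $\mathbf 1_{B_r}$ vanishes, so $n^i=\theta_i\,dz$. This proves (b). •

**Proof of Theorem 1.** By Theorem 2, $E$ is $d$-balanced and $P(E)\le2L\lceil L/(4d)\rceil$. In case (a) this bound equals $L^2/(2d)$, and Theorem 3(a) applies. In general $2dP(E)\le(1+2\ell/L)L^2$, and Theorem 3(b) applies. •

**Proof of Theorem 4.** (a) Theorem 2(c) and Eq. 10 give $2dP(E)\le(1+6\delta)L^2$. If $L$ is nonresonant, apply Theorem 3(b) with $\varrho=d$. If $r\le\delta R$, apply it with $\varrho=R$, using $R/d\le1/(1-\delta)$.

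(b) Put $t=\sqrt\theta\le\frac12$. Tile $T$ by squares of side $2b$, with $b$ as large as possible subject to $\sqrt2(1-t)b\le d$. Give eye 1 the central square of side $2tb$ in each tile, and let $\phi$ dilate it onto the tile.

For eye 2, work in one quadrant of a tile, in units of $b$, and put $t'=t/(1+t)$. Use the coordinatewise increasing affine maps

$$[0,t]\times[t,1]\to[0,t']\times[0,1],\qquad [t,1]\times[0,1]\to[t',1]\times[0,1].$$

Both have Jacobian $1/(1-\theta)$, and almost everywhere they move each coordinate by less than $t\le1-t$. Reflect them into the other quadrants. This is a tiled map with perimeter $2tL^2/b$. Since $1/b\le\sqrt2(1-t)/d+2/L$, Theorem 2(c) gives

$$d\,P(E)\le\frac{2\sqrt{2\theta}}{1+\sqrt\theta}\left(1+\frac{3d}L\right)(1-\theta)L^2 . \tag{12}$$

Next, every smooth, closed, connected region $\Omega\subset T$ satisfies Steiner's inequality

$$|\Omega^d|\le|\Omega|+dP(\Omega)+\pi d^2 . \tag{13}$$

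To check this on the torus, write $\operatorname{Eu}$ for the Euler characteristic. The planar kinematic formula [19] extends to $T$ by additivity, and reads

$$\int_T\operatorname{Eu}(\Omega\cap\bar B_d(z))\,dz=|\Omega|+dP(\Omega)+\pi d^2\operatorname{Eu}(\Omega).$$

The number of components of the intersection is its Euler characteristic plus its number of holes. Each hole is a component of $T\setminus\Omega$ that lies within the disc. Suppose $k$ components of $T\setminus\Omega$ fit in a disc of radius $d$. Each is a hole for a set of $z$ of area at most $\pi d^2$. Filling them all leaves a connected subsurface of the torus, so $\operatorname{Eu}(\Omega)+k\le1$. Equation 13 follows.

Now let $\Omega$ be a component of $F_n$ with $P(\Omega)>Md$. Equations 3 and 13 give

$$(1-\theta)|\Omega|\le|\Omega\setminus E|+\theta\,d\,(1+\pi/M)\,P(\Omega).$$

Sum over these components, and use Eq. 12 and $|E|=\theta L^2$. •

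**Proof of Theorem 5.** Replace the condition $|z|\le d$ in Lemma 1 by $z\in A_r$. In the definition of a tiled map, require $u$ to lie in the interior of $A_r$ almost everywhere. The proofs of Lemmas 1–4 and Theorem 2 go through, since $A$ is symmetric and mollification preserves values in the convex set $A_r$.

The stripe map qualifies, because its displacements lie in the open segment joining $(\pm d,0)$. Since $A_r\subset\bar B_d$, every limit pattern is $d$-balanced. As in Theorem 1(a), it is a stripe pattern of width $2d$, with some unit normal $\nu$.

The measure $\pi^1$ is now supported on $z-x\in A_r$, and its second marginal has full support. Take $z$ on the midline of a stripe of eye 2. Some $x$ in a closed stripe of eye 1 has $z-x\in A_r$, and necessarily $|(z-x)\cdot\nu|\ge d$. Hence $z-x=\pm d\nu$ is a farthest point of $A_r$, and $\nu=(\pm1,0)$. •
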